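# SHARP REMAINDERS FOR THE DOMINANCE OF TRUST OVER APPROVAL IN PERPETUAL VOTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server in vertical federated learning can combine the predictions of $n$ agents without labels by reweighting them according to their agreement with its past decisions. Trust rules reward agreement, while approval rules compensate for disagreement. A recent theorem shows that the trust fixed point is the more accurate of the two, but it assumes a concentration condition, uses a mean-field formula for agreement, and has a remainder that grows like $3^n$. We remove the concentration condition and determine the worst-case order of the remainder. In the mean-field model the remainder is zero whenever the root-mean-square signal lies below a threshold independent of $n$, and otherwise it decays exponentially in $n$. With exact agreement probabilities and no agent below chance, it is $O(n^{-1/2})$. Examples show that neither order can be improved. We also prove a lower bound on the advantage of trust and extend it to the stochastic process with small steps, without assuming convergence.

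## 1 INTRODUCTION

The paper *Vertical Federated Learning as a Social Choice Problem* (Anonymous, n.d.), which we call the source paper, introduces Trust-Based Perpetual Voting (TBPV). Its main result, Theorem 5.7, compares the collective accuracy $\rho$ at a trust fixed point $\gamma^*$ and at an approval fixed point $\alpha^*$. If the total influence of $\gamma^*$ is at least that of $\alpha^*$, it gives

$$\rho(\gamma^*)\ \ge\ \rho(\alpha^*)-2\cdot 3^n\max_v\theta_v^2, \tag{1}$$

where $\theta_v$ measures how far agent $v$ is above chance.

This statement has three limitations. The hypothesis on total influence, called the concentration condition, fails in some of that paper's own numerical instances. The bound is vacuous unless every signal is exponentially small in $n$. Finally, the fixed points are computed as though an agent's vote had no effect on the outcome it is compared with.

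Theorem 3.1 addresses the first two limitations. It needs no concentration condition, and its remainder is either zero or exponentially small in $n$. Theorems 4.1 and 4.3 address the third. Propositions 3.2 and 4.2 show that the remainders at the two kinds of fixed point have the best possible order.

**Related Work:** Perpetual voting is due to Lackner (2020), and the vote model is the one-coin case of Dawid & Skene (1979). When accuracies are known, log-odds weights are optimal (Nitzan & Paroush, 1982; Shapley & Grofman, 1984). Berend & Kontorovich (2014) bound the error of that rule, and Bai et al. (2024) study its sensitivity to misestimated accuracies. Bonald & Combes (2016) and Rozza et al. (2026) estimate the optimal weights without labels. Such estimators are different mechanisms, and we do not claim that TBPV matches them. Closer to our question, Li & Yu (2014) bound the error of weighted votes and propose iterated reweighting by agreement. Manfredi (2026) compares noisy weights with equal weights through normal approximations and error exponents. These methods do not give the sign of a small difference between two rules at finite $n$, which Theorem 3.1 requires.

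## 2 SETUP

**Votes:** We use the model of the source paper's Section 5. The label $Y$ is uniform on $K\ge2$ values. Given $Y$, the votes $X_1,\dots,X_n$ are independent. Agent $v$ is correct with probability $p_v\in(0,1)$ and otherwise picks a wrong label uniformly. Rounds are independent and identically distributed. The *signal* of $v$, the mean signal and the root-mean-square signal are

$$\theta_v=\frac{Kp_v-1}{K-1},\qquad \bar\theta=\frac1n\sum_v\theta_v,\qquad \tau=\Big(\frac1n\sum_v\theta_v^2\Big)^{1/2}.$$

**Measuring Accuracy:** Under weights $w\in[0,1]^n$, the server selects a label whose supporters have the largest total weight, breaking ties uniformly. We write $\rho(w)$ for the probability that it selects $Y$. Equal weights $\mathbf 1$ give plurality. For a set $A$ of agents, $w(A)=\sum_{v\in A}w_v$.

**Update Rules:** Fix $L\in[0,1)$. An *update pair* consists of $L$-Lipschitz maps $h_\uparrow,h_\downarrow:[0,1]\to[0,1]$ with $h_\uparrow(x)\ge x\ge h_\downarrow(x)$. A *trust rule* applies $h_\uparrow$ to the weight of an agent who agreed with the outcome, and $h_\downarrow$ to the others. An *approval rule* does the reverse, possibly with a different pair. This covers the source paper's axioms (A1)–(A3) and its Lipschitz-regular approval updates on $[0,1]$.

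For an agent who agrees with probability $q$, the expected update is a contraction. We call its fixed point the *response*, written $\phi(q)$ for trust and $\psi(q)$ for approval. The Kalman rule has $\phi(q)=q$, and its mirror image has $\psi(q)=1-q$.

**Lemma 2.1 (Slopes of the responses).** *Let $\kappa=(1-L)/2$. For $q<q'$,*

$$\frac{\phi(q')-\phi(q)}{q'-q}\in[\kappa,1/\kappa],\qquad \frac{\psi(q)-\psi(q')}{q'-q}\in[\kappa,1/\kappa]. \tag{2}$$

*In particular, $\phi(q)\ge\kappa q$ and $\psi(q)\ge\kappa(1-q)$.*

**Two Kinds of Fixed Point:** The source paper computes agreement by the mean-field formula

$$q_v(w)=\rho(w)p_v+(1-\rho(w))\frac{1-p_v}{K-1}=\frac1K+\Big(\rho(w)-\frac1K\Big)\theta_v .$$

*Mean-field fixed points* satisfy $\gamma_v^*=\phi(q_v(\gamma^*))$ and $\alpha_v^*=\psi(q_v(\alpha^*))$. These are the equations from which (1) is proved, in that paper's Lemmas B.10 and B.11. As in those lemmas, weights are not renormalised.

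Let $\tilde q_v(w)$ be the true probability that $X_v$ equals the selected label. *Exact fixed points* satisfy the same equations with $\tilde q$ in place of $q$. Proofs are deferred to the appendices.

## 3 MEAN-FIELD DOMINANCE OF TRUST OVER APPROVAL

### 3.1 The Main Theorem

**Theorem 3.1 (Dominance without a concentration condition).** *Let $\gamma^*$ and $\alpha^*$ be mean-field fixed points of any trust rule and any approval rule, both with $\rho>1/K$. Put $\tau_0=(\kappa/K)^4/32$. The following hold for every $n$.*

*(i) If $\tau\le\tau_0$, then*

$$\rho(\gamma^*)\ \ge\ \rho(\mathbf 1)\ \ge\ \rho(\alpha^*).$$

*Each inequality is strict unless the corresponding weighted rule coincides with plurality. In particular, $\rho(\gamma^*)>\rho(\alpha^*)$ if the accuracies are not all equal and either $K\ge3$ or $n$ is even.*

*(ii) If $\tau>\tau_0$ and $\bar\theta\ge0$, then*

$$\rho(\gamma^*)\ \ge\ \rho(\alpha^*)-Ke^{-cn},$$

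*where $c>0$ depends only on $K$ and $L$.*

The assumptions $\rho>1/K$ and $\bar\theta>0$ are already made for (1). Under them, the two parts together give

$$\rho(\gamma^*)\ \ge\ \rho(\alpha^*)-K\tau_0^{-2}\,e^{-cn}\,\tau^2 .$$

Thus exponential growth in (1) becomes exponential decay, and the largest squared signal becomes the average one.

Part (i) restricts only an average. A small constant fraction of the agents may be nearly perfect or nearly always wrong, and trust may separate them more sharply than the optimal log-odds weights would. The weighted rule can then overrule plurality on profiles where plurality is more likely to be right. The proof fixes the margin being overruled and shows that these losses are outweighed by the gains at the same margin.

### 3.2 The Remainder Cannot Be Removed

**Proposition 3.2 (Exponential deficit).** *For $K=2$ there are a trust rule, an approval rule and a constant $c>0$ with the following property. For every sufficiently large odd $n$, some $n$ agents, all above chance, admit mean-field fixed points with $\rho>1/2$ and*

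$$\rho(\alpha^*)-\rho(\gamma^*)\ \ge\ c\,n^{-1/2}(4/5)^n .$$

The remainder in Theorem 3.1(ii) is therefore optimal up to the constant in the exponent.

## 4 DOMINANCE WITH EXACT AGREEMENT

### 4.1 Exact Fixed Points

In the actual protocol, a heavy agent agrees with the outcome partly because it helps to decide it. Exact trust fixed points therefore need not rank agents by accuracy. A dominance statement nevertheless holds.

**Theorem 4.1 (Dominance at exact fixed points).** *Suppose $\theta_v\ge0$ for all $v$. There are $c,C>0$, depending only on $K$ and $L$, such that all exact fixed points satisfy*

$$\rho(\gamma^*)-\rho(\alpha^*)\ \ge\ c\,\bar\theta\,e^{-Cn\bar\theta^2}\sum_v\theta_v^2-\frac{C}{\sqrt n}.$$

*The same bound holds for mean-field fixed points with $\rho>1/K$.*

Since $\sum_v\theta_v^2=n(\mathrm{Var}(\theta_v)+\bar\theta^2)$, the guaranteed gain grows linearly with heterogeneity at a fixed mean signal. This gives a rigorous form to the source paper's Remark B.15. For example, if $\lceil\sqrt n\rceil$ agents have signal $1/2$ and the rest are at chance, the gap stays bounded away from zero as $n\to\infty$.

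**Proposition 4.2 (Lock-in).** *Let $K=2$, let $n$ be even, and take $\phi(q)=q$ and $\psi(q)=1-q$. If $\theta_1>0$ and all other signals vanish, there are exact fixed points with*

$$\rho(\alpha^*)-\rho(\gamma^*)\ \ge\ \theta_1/\sqrt{8n}.$$

So the order $n^{-1/2}$ is optimal, already for the Kalman rule. The mean-field model understates the worst-case deficit by an exponential factor.

### 4.2 The Online Process

To run a rule with *step size* $\eta\in(0,1/2]$, start all weights at a common value $x_1\in(0,1]$. After each round, replace each weight $x$ by $(1-\eta)x+\eta h(x)$, where $h\in\{h_\uparrow,h_\downarrow\}$ is the map prescribed by the rule. The trust rule with $h_\uparrow\equiv1$ and $h_\downarrow\equiv0$ gives the Kalman filter with constant gain $\eta$.

Let $\gamma_t$ and $\alpha_t$ be the random weights used in round $t$.

**Theorem 4.3 (Dominance in every round).** *Suppose $\theta_v\ge0$ for all $v$. There are $c,C>0$, depending only on $K$, $L$ and $x_1$, such that for every $t\ge1$,*

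$$\mathbb E\rho(\gamma_t)-\mathbb E\rho(\alpha_t)\ \ge\ c\,\mathbb I(t>1/\eta)\,\bar\theta\,e^{-Cn\bar\theta^2}\sum_v\theta_v^2-C\Big(\frac1{\sqrt n}+\sqrt\eta\Big).$$

The source paper's long-run comparison, Corollary B.17, needs a contraction constant below $1/\sqrt n$ and assumes that the approval dynamics converge. Theorem 4.3 needs neither assumption, and it applies even when no exact fixed point exists.

## 5 CONCLUSION

The comparison of trust with approval does not need a concentration condition. In the mean-field model, trust wins exactly below a signal threshold independent of $n$, and its worst-case deficit is exponentially small. With exact agreement, the worst-case deficit has order $n^{-1/2}$.

Our sharpness claims concern the dependence on $n$. The constants are conservative and give no numerical guarantee for the five-agent experiments of the source paper. We do not claim that the term $\sqrt\eta$ is optimal. Section 4 assumes that no agent is below chance, and all results assume conditionally independent agents with fixed accuracies.

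## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

There are no experiments. The appendices use Hoeffding's inequality, the log-concavity of sums of independent Bernoulli variables, and a theorem of Bentkus stated in Appendix B.2.

## A PROOFS FOR THE MEAN-FIELD MODEL

### A.1 Responses

*Proof of Lemma 2.1.* Necessarily $h_\uparrow(1)=1$ and $h_\downarrow(0)=0$. Hence $h_\uparrow(x)\ge1-L(1-x)$ and $h_\downarrow(x)\le Lx$, so

$$2\kappa\le h_\uparrow(x)-h_\downarrow(x)\le1. \tag{3}$$

Let $H_q=qh_\uparrow+(1-q)h_\downarrow$, $x=\phi(q)$ and $x'=\phi(q')$. Then

$$x'-x=(q'-q)\big(h_\uparrow(x')-h_\downarrow(x')\big)+\big[H_q(x')-H_q(x)\big].$$

The bracket has absolute value at most $L|x'-x|$. So $x'>x$, and $(x'-x)/(q'-q)$ lies between $2\kappa/(1+L)$ and $1/(1-L)$. For $\psi$, replace $q$ by $1-q$. The last claim follows because responses are nonnegative. □

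### A.2 Overruling a Fixed Margin

Call a probability measure on $\{\pm1\}^m$ *shifted* if, whenever $i<j$, $\xi_i=-1$ and $\xi_j=+1$, exchanging these two coordinates does not decrease the mass of $\xi$. This is the weighted form of a standard notion in extremal set theory (Frankl, 1987).

**Lemma A.1 (Separated coupling).** *Any two shifted measures have a coupling $(\xi,\zeta)$ such that, almost surely, every index in $A=\{i:\xi_i=\zeta_i=1\}$ precedes every index in $B=\{i:\xi_i=\zeta_i=-1\}$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. The coordinate means of a shifted measure are nonincreasing. Conditioning on one coordinate leaves a shifted measure on the others.

The numbers $e_i=\mathbb E\xi_i+\mathbb E\zeta_i$ satisfy $e_1\ge e_m$, so $e_1\ge0$ or $e_m\le0$.

If $e_1\ge0$, then $\Pr(\xi_1=-1)+\Pr(\zeta_1=-1)\le1$. Couple the first coordinates so that they are never both $-1$. Given their values, couple the remaining coordinates by induction. Since $1\notin B$, the required order holds.

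If $e_m\le0$, couple the last coordinates so that they are never both $+1$, and continue in the same way. □

The next fact is classical (Darroch, 1964; Samuels, 1965). We include a proof of the form we need.

**Lemma A.2 (Increase below the mean).** *Let $f$ be the mass function of a sum of independent Bernoulli variables with parameters $\pi_i\in(0,1)$. If $j$ is an integer with $1\le j<\sum_i\pi_i$, then $f(j)>f(j-1)$.*

*Proof.* Let $f_i$ be the mass function with variable $i$ omitted. It is log-concave, hence unimodal, and $f(j)=\pi_if_i(j-1)+(1-\pi_i)f_i(j)$.

Suppose $f(j)\le f(j-1)$. If $f_i(j)>f_i(j-1)$ for some $i$, unimodality gives $f_i(j-1)\ge f_i(j-2)$, and then $f(j)>f(j-1)$. So for every $i$ we have $f_i(j)\le f_i(j-1)$, and hence $f(j)\le f_i(j-1)$. It follows that

$$jf(j)=\sum_i\pi_if_i(j-1)\ge f(j)\sum_i\pi_i .$$

Since $f(j)>0$, this is a contradiction. □

**Lemma A.3 (One margin).** *Let $w\in(0,\infty)^m$, $y_1\ge\dots\ge y_m$ and $k\ge0$. Let $\xi$ have a shifted law, with $\sum_i\xi_i=-k$ and $w\cdot\xi\ge0$ almost surely. Then $\mathbb E\sinh(y\cdot\xi/2)\ge0$ under either of the following conditions.*

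*(a) The sequence $u_i=\kappa w_i-y_i$ is nondecreasing, and $\sum_i\tanh(u_i/2)>k$.*

*(b) The ratio $y_i/w_i$ is nonincreasing over the indices with $y_i>0$.*

*Under (a), the inequality is strict if $k>0$ or $\Pr(w\cdot\xi>0)>0$.*

*Proof.* (a) Let $\zeta$ be uniform on $\{\zeta:\sum_i\zeta_i=k\}$. This law is shifted, so we may couple it with $\xi$ by Lemma A.1. We have $\xi+\zeta=2(\mathbf 1_A-\mathbf 1_B)$ and $|A|=|B|$. Since $u$ is nondecreasing, $u\cdot(\xi+\zeta)\le0$. Therefore

$$y\cdot\xi=\kappa\,w\cdot\xi-u\cdot\xi\ \ge\ \kappa\,w\cdot\xi+u\cdot\zeta .$$

Thus $\mathbb E\sinh(y\cdot\xi/2)\ge\mathbb E\sinh(u\cdot\zeta/2)$, strictly if $\Pr(w\cdot\xi>0)>0$.

Take $f$ as in Lemma A.2, with $\pi_i=e^{u_i/2}/(2\cosh(u_i/2))$. Then $\mathbb E\sinh(u\cdot\zeta/2)$ is a positive multiple of

$$f\Big(\frac{m+k}2\Big)-f\Big(\frac{m-k}2\Big).$$

The mean of $f$ is $\frac12\big(m+\sum_i\tanh(u_i/2)\big)>\frac{m+k}2$. By Lemma A.2 the difference is positive when $k>0$. It is zero when $k=0$.

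(b) Couple two copies $\xi,\zeta$ of the given law by Lemma A.1. Then $|A|\le|B|$ and $w(A)\ge w(B)$. We claim that $y(A)\ge y(B)$. If $B$ is empty, so is $A$. Otherwise let $j=\min B$.

- If $y_j\le0$, then $y(A)-y(B)\ge y_j(|A|-|B|)\ge0$.
- If $y_j>0$, then $y(A)-y(B)\ge (y_j/w_j)(w(A)-w(B))\ge0$.

Hence $y\cdot\xi+y\cdot\zeta\ge0$, so $\sinh(y\cdot\xi/2)+\sinh(y\cdot\zeta/2)\ge0$. Take expectations. □

### A.3 Fixed-Point Dominance

*Proof of Theorem 3.1.* Put $\beta=\kappa/K\le1/2$, so that $\tau_0=\beta^4/32$. We treat the two rules together. Let $(w,\varepsilon)$ be $(\gamma^*,+1)$ or $(\alpha^*,-1)$. Write $r=\rho(w)-1/K\in(0,1)$, and let $b$ be the rule's response at $1/K$. Lemma 2.1 gives $w_v>0$, $b\in[\beta,1]$ and

$$|w_v-b|\le|\theta_v|/\kappa,\qquad \varepsilon(w_v-b)\theta_v\ge\kappa r\theta_v^2 . \tag{4}$$

It also gives $w_v\ge\beta/2$ whenever $|r\theta_v|\le1/(2K)$.

Define the log-odds $\ell_v=\ell(\theta_v)$, where, with $p=(1+(K-1)\theta)/K$,

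$$\ell(\theta)=\ln\frac{1+(K-1)\theta}{1-\theta},\qquad \ell'(\theta)=\frac{K-1}{Kp(1-p)}\ge2 .$$

**Decomposition into blocks.** For a vote profile $x$, let $V_a$ be the set of agents voting for $a$. Then $\Pr(X=x,Y=a)=Ze^{\ell(V_a)}$, where $Z>0$ depends on neither $x$ nor $a$. Let $F_w(a\mid x)$ be the probability that weights $w$ select $a$. Then

$$\rho(w)-\rho(\mathbf 1)=Z\sum_x\sum_{a\ne a'}F_w(a\mid x)F_{\mathbf 1}(a'\mid x)\big(e^{\ell(V_a)}-e^{\ell(V_{a'})}\big).$$

Group the terms into blocks by fixing the pair $(a,a')$, the set $M=V_a\cup V_{a'}$, the votes outside $M$, and the margin $k=|V_{a'}|-|V_a|$. The factor $F_{\mathbf 1}(a'\mid x)$ is constant on a block. Discard the blocks on which $F_wF_{\mathbf 1}$ vanishes identically. In every other block $a'$ is a plurality winner, so

$$k\ge0,\qquad |M|\ge n/K .$$

List $M$ in decreasing order of $\varepsilon\theta_v$. Both $w_v$ and $y_v=\varepsilon\ell_v$ are nonincreasing along this list. Encode a profile in the block by $\xi_v=+1$ on $V_a$ and $\xi_v=-1$ on $V_{a'}$, and give it probability proportional to $F_w(a\mid x)$.

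This law is shifted: moving a heavier agent to $a$ and a lighter one to $a'$ cannot lower the chance that $a$ wins. (The same exchange appears in the source paper's Lemma B.6.) On the support of the law, $w\cdot\xi\ge0$. Moreover,

$$e^{\ell(V_a)}-e^{\ell(V_{a'})}=2e^{\ell(M)/2}\sinh(\ell\cdot\xi/2).$$

Each block therefore contributes a positive multiple of $\mathbb E\sinh(y\cdot\xi/2)$ to $\varepsilon(\rho(w)-\rho(\mathbf 1))$.

**Part (i).** We check condition (a) of Lemma A.3 in every block. If $i$ precedes $j$, then $\kappa(w_i-w_j)\le|\theta_i-\theta_j|\le y_i-y_j$. So $u=\kappa w-y$ is nondecreasing.

Only small margins can be overruled. For $\xi$ in the support, (4) gives

$$0\le w\cdot\xi\le-bk+\sum_v|w_v-b|\le-\beta k+n\tau/\kappa .$$

Since $\kappa\ge2\beta$ and $\tau\le\beta^4/32$, we obtain $k\le n\beta^2/64$.

Call an agent *weak* if $|\theta_v|\le\beta^2/8$. On $|\theta|\le1/(2K)$ we have $\ell'\le2K$. A weak agent thus has $|\ell_v|\le\kappa\beta/4$ and $w_v\ge\beta/2$, whence

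$$\tanh(u_v/2)\ge\tanh(\kappa\beta/8)\ge\kappa\beta/9 .$$

By Markov's inequality, at most $64n\tau^2/\beta^4\le n\beta^4/16$ agents are not weak. Each of them has $\tanh(u_v/2)\ge\kappa\beta/9-2$. Hence

$$\sum_{v\in M}\tanh(u_v/2)\ \ge\ \frac{\kappa\beta}9\cdot\frac nK-\frac{n\beta^4}8\ \ge\ n\beta^2\Big(\frac19-\frac1{32}\Big)\ >\ k .$$

Lemma A.3 now gives $\varepsilon(\rho(w)-\rho(\mathbf 1))\ge0$.

**Strictness.** If the weighted rule differs from plurality, their sets of winners differ on some profile. Either a weighted winner is not a plurality winner, which gives a block with $k>0$, or a plurality winner is not a weighted winner, which gives a block with $\Pr(w\cdot\xi>0)>0$. That block contributes a positive amount.

If the accuracies are not all equal, two agents have different trust weights. When $K\ge3$ or $n$ is even, place them in opposite camps of size $\lfloor n/2\rfloor$, and let any remaining agent vote for a third label. Both camps are plurality winners. Either before or after exchanging the two agents, the camps have different weights. So the trust rule differs from plurality.

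**Part (ii).** Given $Y$, the score of $Y$ minus the score of a fixed wrong label is a sum of $n$ independent terms in $[-1,1]$, with mean $w\cdot\theta$. By Hoeffding's inequality, for $s>0$,

$$w\cdot\theta\ge sn\ \Rightarrow\ \rho(w)\ge1-Ke^{-s^2n/2},\qquad w\cdot\theta\le-sn\ \Rightarrow\ \rho(w)\le e^{-s^2n/2}. \tag{5}$$

Write $r_\gamma,r_\alpha$ for the two values of $r$. From (4) and $\bar\theta\ge0$,

$$\gamma^*\cdot\theta\ge n(\beta\bar\theta+\kappa r_\gamma\tau^2),\qquad \alpha^*\cdot\theta\le n(\bar\theta-\kappa r_\alpha\tau^2).$$

Set $r_0=\beta^2/2$, $\delta=\kappa r_0\tau_0^2/2$ and $c=\beta^2\delta^2/2$. There are three cases.

*Case 1: $\bar\theta\ge\delta$ or $r_\gamma\ge r_0$.* Then $\gamma^*\cdot\theta\ge\beta\delta n$, and (5) gives $\rho(\gamma^*)\ge1-Ke^{-cn}$.

*Case 2: $\bar\theta<\delta$ and $r_\alpha\ge r_0$.* Then $\alpha^*\cdot\theta\le-\delta n$, and (5) gives $\rho(\alpha^*)\le e^{-cn}$.

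*Case 3: $r_\gamma<r_0$ and $r_\alpha<r_0$.* For either rule all weights are at least $\beta/2$, so

$$|\ln w_i-\ln w_j|\le\frac{2r_0}{\kappa\beta}|\theta_i-\theta_j|=\frac{|\theta_i-\theta_j|}K .$$

On the other hand, $p(1-p)=(K-1)e^\ell/(e^\ell+K-1)^2\le(K-1)e^{-|\ell|}$. For $\theta\ne0$ this gives

$$\Big|\frac{d\ln|\ell|}{d\theta}\Big|\ge\frac1{K|\ell|e^{-|\ell|}}\ge\frac1K .$$

Thus $|\ell_v|/w_v$ is nondecreasing in $|\theta_v|$ on each side of zero. Condition (b) of Lemma A.3 holds in every block, and $\rho(\gamma^*)\ge\rho(\mathbf 1)\ge\rho(\alpha^*)$.

In each case the claimed bound follows. □

### A.4 The Exponential Deficit

*Proof of Proposition 3.2.* Take the trust rule with $h_\uparrow(x)=x+(1-x)/20$ and $h_\downarrow\equiv0$. Its response is $\phi(q)=q/(q+20(1-q))$. Take an approval rule with $\psi(q)=1-q$. Let $p_1=0.93$, and let $p_v=0.8$ for $v>1$.

Suppose agents $2,\dots,n$ have equal weights and agent 1 has $\lambda$ times that weight. The margin among agents $2,\dots,n$ is even. So all $\lambda\in(0,2)$ give majority rule, and all $\lambda\in(2,4)$ give a single rule $F$ in which agent 1 also overrules a margin of two.

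The accuracies of both rules tend to 1 as $n\to\infty$, so their mean-field agreement probabilities tend to $p_v$. We have

$$\phi(0.93)/\phi(0.8)=558/233\in(2,4),\qquad \psi(0.93)/\psi(0.8)=0.35\in(0,2).$$

For large $n$, the trust weights computed from the accuracy of $F$ therefore induce $F$, and the approval weights computed from the accuracy of majority induce majority. Both are fixed points.

The rules differ only when the other agents oppose agent 1 by a margin of two. Hence

$$\rho(\alpha^*)-\rho(\gamma^*)=\binom{n-1}{(n+1)/2}(0.16)^{(n-3)/2}\,(0.07\cdot0.64-0.93\cdot0.04).$$

The last factor equals $0.0076$, and the binomial coefficient has order $2^n/\sqrt n$. □

## B PROOFS FOR EXACT AGREEMENT

Throughout this appendix $\theta_v\ge0$. We use the following representation from the source paper. Each agent independently joins an *informed set* $S$ with probability $\theta_v$. Informed agents vote for $Y$, and the others vote uniformly over all $K$ labels. Put $J=|S|$ and $\Delta=\bar\theta+n^{-1/2}$.

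### B.1 Agreement Probabilities

**Lemma B.1 (Bounds on exact agreement).** *For every $w\in[0,1]^n$, we have $\rho(w)\ge1/K$ and*

$$\tilde q_v(w)\ge\frac1K+\Big(\rho(w)-\frac1K\Big)\theta_v,\qquad \frac1n\sum_v\tilde q_v(w)\le\frac1K+\Delta . \tag{6}$$

*Proof.* Moving a vote to $Y$ cannot lower the chance that $Y$ wins. Comparison with uniform voting gives $\rho(w)\ge1/K$. For the same reason, given $v\in S$, agent $v$ agrees with the outcome with probability at least $\rho(w)$.

Given $v\notin S$, the agreement probability is $\frac1K\sum_a\Pr(a\text{ wins}\mid X_v=a,\ v\notin S)$. Each summand is at least the probability that $a$ wins when $v$ is deleted, and those probabilities sum to one. This proves the first bound in (6).

Let $N_a$ be the number of votes for $a$, and condition on $Y$. Then

$$\sum_v\tilde q_v\le\mathbb E\max_aN_a\le\max_a\mathbb EN_a+\Big(\sum_a\mathrm{Var}\,N_a\Big)^{1/2}\le\frac nK+n\bar\theta+\sqrt n. \qquad □$$

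### B.2 A Gaussian Comparison

For independent standard normal variables $g_1,\dots,g_K$, define

$$G(z)=\Pr\Big(\max_{a\ge2}g_a-g_1\le\sqrt K\,z\Big).$$

Then $G(0)=1/K$ and $G'(z)=\sqrt K\,\mathbb E\varphi(\sqrt Kz-\max_{a\ge2}g_a)$, where $\varphi$ is the standard normal density. Consequently, with positive constants depending only on $K$,

$$ce^{-Cz^2}\le G'(z)\le Ce^{-cz^2}. \tag{7}$$

We use the following theorem of Bentkus (2005). Let $U_i$ be independent centred random vectors in $\mathbb R^d$ whose sum has invertible covariance $\Sigma$. On every convex Borel set, the laws of $\sum_iU_i$ and $N(0,\Sigma)$ differ by at most $C_0d^{1/4}\sum_i\mathbb E\|\Sigma^{-1/2}U_i\|^3$, where $C_0$ is an absolute constant.

Let $\rho_S(w)$ be the accuracy conditional on $S$. Condition also on $Y$, and apply the theorem to

$$U_v=w_v\big(\mathbb I(X_v=a)-\mathbb I(X_v=Y)\big)_{a\ne Y},\qquad v\notin S.$$

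These vectors have covariance $w_v^2(I+\mathbf 1\mathbf 1^\top)/K$. The true label wins if every coordinate of their sum is below $w(S)$, and it loses if some coordinate exceeds $w(S)$. Since $w_v\le1$, whenever $w_{S^c}\ne0$ we obtain

$$\Big|\rho_S(w)-G\Big(\frac{w(S)}{\|w_{S^c}\|_2}\Big)\Big|\le\frac C{\|w_{S^c}\|_2}. \tag{8}$$

**Lemma B.2 (Weights on one side of a baseline).** *Let $\varepsilon\in\{\pm1\}$, $0<b_0\le b\le1$ and $\sigma\ge0$. Let $w,\bar w\in[0,1]^n$ and $R\in[0,1]$ be random and jointly independent of the current round. Suppose that $\mathbb E|w_v-\bar w_v|\le\sigma$ for all $v$ and that, almost surely,*

$$\varepsilon(\bar w_v-b)\ge R\theta_v\ \text{ for all }v,\qquad \frac1n\sum_v|\bar w_v-b|\le\Delta/\kappa .$$

*Put $g=\mathbb EG(J/\sqrt n)$ and $\omega=n^{-1/2}+\sigma$. There are positive constants $c,C,C_1$, depending only on $K,\kappa,b_0$, such that the following hold with $Q=e^{-C_1n\bar\theta^2}$.*

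*(a) If $\varepsilon=-1$, then $\mathbb E\rho(w)\le g+C\omega$.*

*(b) If $\varepsilon=+1$, then $\mathbb E\rho(w)\ge g+c\,\mathbb E[R]\,Q\,n^{-1/2}\sum_v\theta_v^2-C\omega$.*

*(c) $g\ge1/K+c\sqrt n\,\bar\theta\,Q$.*

*Proof.* Let $z=\bar w(S)/(b\sqrt n)$ if $\varepsilon=+1$, and $z=J/\sqrt n$ if $\varepsilon=-1$. In both cases $z\ge J/\sqrt n$. Define

$$e=\frac1J\sum_{v\in S}|w_v-\bar w_v|+\frac1n\sum_v|w_v-\bar w_v|,\qquad D=\Delta+\frac Jn,$$

where the first term of $e$ is zero if $J=0$. By independence, $\mathbb Ee\le2\sigma$.

Put $x=w(S)/(b\sqrt n)$ and $d=\|w_{S^c}\|_2/(b\sqrt n)$. We have $|w(S)-\bar w(S)|\le Je$ and $\big|\|w_{S^c}\|_2^2-nb^2\big|\le J+2\sum_v|w_v-b|$. Hence

$$\varepsilon(x-z)\ge-ze/b_0,\qquad |d^2-1|\le C(D+e). \tag{9}$$

**A pointwise bound.** We show that

$$\varepsilon\big(G(z)-\rho_S(w)\big)\le C\Big(\frac1{\sqrt n}+e+\frac D{1+z}\Big). \tag{10}$$

Choose $c_1\le b_0/2$ so small that $D,e<c_1$ implies $d\in[1/2,2]$. If $e\ge c_1$, then (10) is trivial.

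Suppose $e<c_1\le D$. It suffices to bound the left side by $C/(1+z)$. For $\varepsilon=-1$ it is at most $1-G(z)$, and (7) applies. For $\varepsilon=+1$ we have $x\ge z/2$, and Hoeffding's inequality gives $1-\rho_S(w)\le K\exp(-b_0^2z^2/8)$.

Finally, suppose $D,e<c_1$. By (8), $|\rho_S(w)-G(x/d)|\le C/\sqrt n$. Put $s=(1-\varepsilon e/b_0)/d$. Then $s\in[1/4,3]$ and $|s-1|\le C(D+e)$. By (9) and the monotonicity of $G$, we have $\varepsilon G(x/d)\ge\varepsilon G(sz)$. By (7), $|G(sz)-G(z)|\le C|s-1|/(1+z)$. This proves (10).

**Averaging.** Since $1+z\ge(J+1)/\sqrt n$,

$$\frac D{1+z}\le\frac2{\sqrt n}+\frac{\bar\theta\sqrt n}{J+1}.$$

Moreover,

$$\bar\theta\;\mathbb E\frac1{J+1}=\bar\theta\int_0^1\prod_v(1-\theta_vs)\,ds\le\bar\theta\int_0^1\exp(-n\bar\theta s)\,ds\le\frac1n .$$

Taking expectations in (10) gives $\varepsilon(\mathbb EG(z)-\mathbb E\rho(w))\le C\omega$. This proves (a).

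**The gain.** For each $v$ with $\theta_v>0$, we have $\mathbb E[J^2\mid v\in S]\le(n\bar\theta+1)^2+n$. For a suitable $C_1$, Jensen's inequality therefore gives

$$\mathbb E\big[\mathbb I(v\in S)\exp(-CJ^2/n)\big]\ge c\,\theta_vQ . \tag{11}$$

If $\varepsilon=+1$, then $z\ge(J+R\theta(S))/\sqrt n$, where $\theta(S)=\sum_{v\in S}\theta_v\le J$. By (7),

$$G(z)-G(J/\sqrt n)\ge c\,R\,\theta(S)\,n^{-1/2}\exp(-CJ^2/n).$$

Since $R$ is independent of $S$, (11) yields (b). Likewise $G(J/\sqrt n)-1/K\ge cJn^{-1/2}\exp(-CJ^2/n)$, and (11) yields (c). □

### B.3 Exact Fixed Points

*Proof of Theorem 4.1.* Let $(w,\varepsilon)$ be $(\gamma^*,+1)$ or $(\alpha^*,-1)$, and let $b\ge\kappa/K$ be the rule's response at $1/K$. By (2) and (6), Lemma B.2 applies with $\bar w=w$, $\sigma=0$ and $R=\kappa(\rho(w)-1/K)$.

For the trust rule, parts (b) and (c) give $R\ge c\sqrt n\,\bar\theta Q-C\omega$. Parts (a) and (b) then give

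$$\rho(\gamma^*)-\rho(\alpha^*)\ge c'\big(c\sqrt n\,\bar\theta Q-C\omega\big)\,Qn^{-1/2}\sum_v\theta_v^2-C'\omega . \tag{12}$$

The factor $Qn^{-1/2}\sum_v\theta_v^2$ is at most $\sqrt n\,\bar\theta\,e^{-C_1n\bar\theta^2}$, which is bounded by a constant. So the right side is at least $c''\bar\theta Q^2\sum_v\theta_v^2-C''\omega$, as required.

The mean-field probabilities $q_v$ also satisfy (6), so the same proof covers mean-field fixed points. □

*Proof of Proposition 4.2.* Since $Y$ is uniform and only agent 1 has any signal, the vote profile is uniform on all $2^n$ possibilities.

Consider majority rule among agents $2,\dots,n$, whose number is odd. Agent 1 agrees with it with probability $1/2$. The other agents agree with a common probability greater than $1/2$. If these probabilities are used as weights, agent 1 is lighter than each other agent and never changes the outcome. They therefore form an exact trust fixed point, with accuracy $1/2$.

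Under equal weights all agents have the same agreement probability $\tilde q<1$. So $\alpha^*=(1-\tilde q)\mathbf 1$ is an exact approval fixed point. Its accuracy is

$$\frac12+\frac{\theta_1}2\binom n{n/2}2^{-n}\ \ge\ \frac12+\frac{\theta_1}{2\sqrt{2n}}. \qquad □$$

### B.4 The Online Process

*Proof of Theorem 4.3.* Let $(w_t,\varepsilon)$ be $(\gamma_t,+1)$ or $(\alpha_t,-1)$. Let $T_q(x)$ be the expected next weight of an agent who has weight $x$ and agrees with probability $q$. The difference quotients of $T_q$ in $x$ lie in $[1-2\eta,\,1-2\kappa\eta]$. By (3), those of $\varepsilon T_q$ in $q$ lie in $[2\kappa\eta,\,\eta]$.

Write $q_{t,v}=\tilde q_v(w_t)$. Define a deterministic baseline and a smoothed process, both started at $x_1$, by

$$b_{t+1}=T_{1/K}(b_t),\qquad \bar w_{t+1,v}=T_{q_{t,v}}(\bar w_{t,v}).$$

The map $T_{1/K}$ is a nondecreasing contraction whose fixed point is at least $\kappa/K$. Hence $b_t\ge b_0:=\min(x_1,\kappa/K)$.

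**Noise.** Given the past, $w_{t+1,v}$ has mean $T_{q_{t,v}}(w_{t,v})$ and variance at most $\eta^2$, while $\bar w_{t+1,v}$ is determined. Therefore

$$\mathbb E(w_{t+1,v}-\bar w_{t+1,v})^2\le(1-2\kappa\eta)^2\,\mathbb E(w_{t,v}-\bar w_{t,v})^2+\eta^2 .$$

By induction and the Cauchy–Schwarz inequality, $\mathbb E|w_{t,v}-\bar w_{t,v}|\le\sigma:=\sqrt{\eta/(2\kappa)}$.

**Drift.** Put $d_{t,v}=\varepsilon(\bar w_{t,v}-b_t)$. Since $q_{t,v}\ge1/K$, induction gives $d_{t,v}\ge0$ and

$$(1-2\eta)d_{t,v}+2\kappa\eta\Big(q_{t,v}-\frac1K\Big)\le d_{t+1,v}\le(1-2\kappa\eta)d_{t,v}+\eta\Big(q_{t,v}-\frac1K\Big).$$

By (6), the upper bound implies $\frac1n\sum_vd_{t,v}\le\Delta/(2\kappa)$. The lower bound implies $d_{t,v}\ge R_t\theta_v$, where

$$R_1=0,\qquad R_{t+1}=(1-2\eta)R_t+2\kappa\eta\big(\rho(w_t)-1/K\big).$$

We have $R_t\in[0,1]$, and $(w_t,\bar w_t,R_t)$ depends only on earlier rounds. So Lemma B.2 applies in every round, with $\omega\le C(n^{-1/2}+\sqrt\eta)$.

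**Combining.** Parts (a) and (b) of that lemma give $\mathbb E\rho(\gamma_t)-\mathbb E\rho(\alpha_t)\ge-C\omega$ for all $t$. Parts (b) and (c) give $\mathbb E\rho(\gamma_s)-1/K\ge c\sqrt n\,\bar\theta Q-C\omega$ for all $s$.

If $t>1/\eta$, then $1-(1-2\eta)^{t-1}\ge1/2$. For the trust process this yields

$$\mathbb ER_t\ge\frac\kappa2\min_{s<t}\Big(\mathbb E\rho(\gamma_s)-\frac1K\Big)\ge c\sqrt n\,\bar\theta Q-C\omega .$$

The calculation in (12), with $\mathbb ER_t$ in place of $R$, completes the proof. □
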